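\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hyp}{{}_2F_1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{The Leading Generalized Eigenvalue in Colored Gaussian Noise with Fewer Noise-Only Samples than Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the largest root test for a rank-one signal in complex Gaussian noise, with $m$ sensors, $n$ signal bearing samples and $p$ noise-only samples. Existing exact expressions for the c.d.f. of the statistic under the alternative require $p\geq m$. We treat $p<m$, where whitening uses the Moore--Penrose inverse and the c.d.f. depends on the noise covariance and the signal direction. For every $n$ and every positive definite noise covariance, we express the null c.d.f. as an integral of dimension at most $m-p$ involving two determinants of size at most $2(m-p)$. Under the alternative, a geometrically convergent series of such integrals gives the exact c.d.f. when the whitened signal direction is uniformly distributed. For fixed $n$ and $m-p$, this series also approximates, uniformly in the remaining parameters, the c.d.f. for any fixed direction with small coordinates in an eigenbasis of the noise covariance. In white noise, one determinant of size $m-p+1$ is exact for every direction. Finally, for fixed $n$ and $m-p$ and an SNR proportional to $m$, we obtain the limiting ROC profile, provided that the largest eigenvalue of the inverse noise covariance is negligible relative to its trace.
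\end{abstract}

\begin{IEEEkeywords}
Colored noise, detection, $F$-matrix, Moore--Penrose inverse, principal angles, receiver operating characteristics (ROC), singular Wishart matrix, spherical functions
\end{IEEEkeywords}

\section{Introduction}

An array that must detect a signal in noise of unknown spatial covariance usually learns that covariance from signal free training data. The signal bearing sample covariance matrix is whitened with this estimate, and the leading eigenvalue of the resulting $F$-matrix, known as Roy's largest root, is compared with a threshold \cite{NS,JN}. The performance of the test depends on the dimension $m$, the number $n$ of signal bearing samples and the number $p$ of noise-only samples.

The finite dimensional theory is well developed for $p\geq m$. For a single spike and $n\geq m$, Chamain \emph{et al.} \cite{Cham} expressed the cumulative distribution function (c.d.f.) of the largest root through a determinant of size $p-m+1$. Dharmawansa, Atapattu, Evans and Sithamparanathan \cite[Theorems 3 and 4]{DAES} obtained determinants of the same size for $n<m$, together with a limiting receiver operating characteristic (ROC) for $p=m$. General alternatives can be described by zonal polynomial series \cite{Khatri,SH}.

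For a large array, however, $m$ training samples may not be available. The noise-only sample covariance matrix is then singular, and its Moore--Penrose inverse is used instead \cite{Sri}. The distribution under the alternative in this regime is posed as an open problem in \cite[Section V]{DAES}. To our knowledge, the available exact c.d.f.s concern only the null hypothesis in \emph{white} noise, where the problem reduces to a nonsingular one \cite{Sri,Grinek}, \cite[Theorem 4]{SH}. For colored noise, large dimensional approximations have been used \cite{SF}, \cite[Section 4]{Grinek}. The obstacle is that the Moore--Penrose inverse is not equivariant under non-unitary changes of basis, so the noise covariance cannot be transformed away.

In this paper, \textbf{we remove the restriction $p\geq m$ and derive the exact c.d.f. for an arbitrary positive definite noise covariance, both under the null and under a single spike whose whitened direction is uniformly distributed.} As in \cite{DAES}, the sizes of the determinants are controlled by $|p-m|$ alone, and so is the number of integrations. In particular, $p=m-1$ requires only one-dimensional integrals, whatever the array size.

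The assumption on the direction is immaterial when $p\geq m$ or the noise is white. In these cases we obtain a single determinant of size $|p-m|+1$, which covers the settings of \cite{Cham,DAES}. For a \emph{fixed} direction in colored noise with $p<m$, we have a mixture representation but no closed form. There we prove that, for fixed $n$ and $m-p$, the exact averaged formula is uniformly accurate for all directions that are spread over the eigenvectors of the noise covariance. We also determine exactly when the color of the noise disappears from the limiting false alarm rate as $m\to\infty$ with $n$ and $m-p$ fixed.

The analysis rests on the fact that noise color acts as $\min(p,m-p)$ random spurious spikes. Their strengths are the squared tangents of the principal angles between a uniformly random subspace and its image under the noise covariance. Our main technical step is to determine the joint law of these angles, by analytically continuing a character identity for the unitary group. The related but different angles between such an image and a fixed eigenspace are studied, for real matrices, in \cite{WT}.

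Section II sets up the testing problem. Section III presents the c.d.f., Section IV discusses the ROC, and Section V concludes. The longer proofs are in the appendices.

\emph{Notation}: We write $(\cdot)^\dagger$ for the Hermitian transpose, $(\cdot)^+$ for the Moore--Penrose inverse, $\|\cdot\|$ for the spectral norm, $\ran$ for the column space, $\preceq$ for the positive semi-definite order, and $\etr=\exp\tr$. The complex Wishart law $\mathcal{CW}_m(n,\Sig)$ may be singular. The Vandermonde determinant is $\Delta(\mb z)=\prod_{i<j}(z_j-z_i)$, and quotients by it are extended by continuity. For a partition $\kappa$, $S_\kappa$ is the Schur polynomial (of the eigenvalues, for a matrix argument), $H_\kappa$ is the product of the hook lengths, and $\kappa'$ is the conjugate. Finally, $(a)_k$ is the Pochhammer symbol, $\Gamma(a\pm w)=\Gamma(a+w)\Gamma(a-w)$, and $(a\pm w)_k=(a+w)_k(a-w)_k$.

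\section{Problem Formulation}

We observe $n\geq1$ independent copies of $\mb x=\sqrt\rho\,\mb h s_0+\mb n$, where $s_0\sim\mathcal{CN}(0,1)$ and $\mb n\sim\mathcal{CN}_m(\mb 0,\Sig)$ are independent, $\mb h\neq\mb 0$, and $\Sig$ is positive definite. A further $p\geq 1$ independent copies of $\mb n$ serve as training data. The hypotheses are $\mathcal H_0:\rho=0$ and $\mathcal H_1:\rho>0$. Define the signal-to-noise ratio (SNR), the whitened direction and the spiked matrix by
\[
\eta=\rho\,\mb h^\dagger\Sig^{-1}\mb h,\qquad
\mb s=\frac{\Sig^{-1/2}\mb h}{\|\Sig^{-1/2}\mb h\|},\qquad
\Th=\mb I_m+\eta\,\mb{ss}^\dagger .
\]
The unnormalized sample covariance matrices are independent, with
\[
\mb A\sim\mathcal{CW}_m(n,\Sig^{1/2}\Th\Sig^{1/2}),\qquad \mb B\sim\mathcal{CW}_m(p,\Sig).
\]
Let $\lambda_{\max}$ be the largest eigenvalue of $\mb B^+\mb A$. The detector declares a signal when $(p/n)\lambda_{\max}>\lambda_{\rm th}$. For $x>0$, put
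\[
F(x;\eta,\mb s)=\Pr(\lambda_{\max}\leq x),\qquad \bar F(x;\eta)=\E_{\mb s}F(x;\eta,\mb s),
\]
where the average is over the unit sphere of $\mathbb C^m$. Thus $\bar F(x;0)$ is the null c.d.f., and $\bar F(x;\eta)$ is the c.d.f. at a given SNR when the whitened channel undergoes i.i.d. Rayleigh fading. If $p\geq m$ or $\Sig\propto\mb I_m$, then $F=\bar F$ by invariance. Throughout,
\[
\alpha=|p-m|,\quad d=\min(m,p),\quad q=\min(d,m-d),\quad y=\frac{x}{1+x},\quad c_\eta=\frac{\eta}{1+\eta}.
\]

\section{C.D.F. of the Maximum Eigenvalue}

\subsection{Preliminaries}

We use three known results. The first collects the law of the smallest eigenvalue of a correlated Wishart matrix \cite{RVA} (see \cite{Khatri} for the real case) and two standard averages \cite{James}.

\begin{lem}\label{L1}
Let $\mb B_0\sim\mathcal{CW}_d(d+\alpha,\mb I_d)$ and $\mb A_0\sim\mathcal{CW}_d(n,\mb C)$, let $\mb U$ be Haar unitary, and let $\mb T\succeq\mb 0$. Then
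\begin{gather*}
\Pr(\mb B_0\succeq\mb T)=\etr(-\mb T)\sum_{\kappa_1\leq\alpha}\frac{S_\kappa(\mb T)}{H_\kappa},\\
\E S_\kappa(\mb A_0)=H_\kappa S_\kappa(\mb I_n)S_\kappa(\mb C),\qquad
\E S_\kappa(\mb{CUTU}^\dagger)=\frac{S_\kappa(\mb C)S_\kappa(\mb T)}{S_\kappa(\mb I_d)},
\end{gather*}
where $\kappa$ has at most $d$ parts.
\end{lem}

The second describes the spherical functions of line bundles over the complex Grassmannian \cite{Sch}, \cite[Part I, Ch. 5]{HS}, \cite{RV}. The determinant form goes back to Berezin and Karpelevich \cite{BK}.

\begin{lem}\label{L2}
Let $\nu=m-2q\geq0$, let $\ell\geq0$ be an integer, let $\kappa$ have at most $q$ parts, and put $k_i=\kappa_i+q-i$. The irreducible representation $\varrho$ of the $m\times m$ unitary group with highest weight
\[
(\kappa_1+\ell,\ldots,\kappa_q+\ell,0,\ldots,0,-\kappa_q,\ldots,-\kappa_1)
\]
has a unit vector $v$ such that
\[
\langle\varrho(\mb g)v,v\rangle=\mathrm{const}\cdot\det(\mb g_{11})^\ell\,
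\frac{\det[\hyp(-k_i,k_i+\nu+\ell+1;\nu+1;-z_j)]_{i,j=1}^q}{\Delta(\mb z)}.
\]
Here $\mb g_{11}$ is the leading $q\times q$ block, the $1+z_j$ are the eigenvalues of $\mb g_{11}(\mb g^{-1})_{11}$, and the constant makes the value at $\mb g=\mb I_m$ equal to one.
\end{lem}

The third is the total mass of the continuous dual Hahn measure \cite[Section 9.3]{KLS}.

\begin{lem}\label{L3}
Let $a,\beta>0$ and $b\neq0$ be real, with $a+b>0$ and $b+\beta>0$. Then
\begin{multline*}
\frac1{2\pi}\int_0^\infty\frac{\Gamma(a\pm\ii\mu)\Gamma(b\pm\ii\mu)\Gamma(\beta\pm\ii\mu)}{\Gamma(\pm2\ii\mu)}\,\dd\mu
+\sum_w\frac{2w\,\Gamma(a\pm w)\Gamma(\beta\pm w)}{\Gamma(1-b\pm w)}\\
=\Gamma(a+b)\Gamma(a+\beta)\Gamma(b+\beta),
\end{multline*}
where $w$ runs over the positive numbers among $-b,-b-1,\ldots$.
\end{lem}

\subsection{New Finite Dimensional C.D.F.}

For $\mb C\succeq\mb 0$ with eigenvalues $\tau_j$, set $u_j=x/(x+\tau_j)$ and
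\begin{equation}\label{T}
\mathcal T(\mb C)=\prod_ju_j^n\sum_{\kappa_1\leq\alpha}S_\kappa(\mb I_n)\,S_\kappa(1-u_1,1-u_2,\ldots).
\end{equation}
Zero eigenvalues do not affect $\mathcal T$. Such finite series for the largest root originate in \cite{Khatri}. The same sum occurs in geometric last passage percolation; see \cite{BCMS} for its duality with the Jacobi ensemble. The next lemma adapts the conditioning argument used for white noise in \cite{Grinek,SH}.

\begin{lem}\label{L4}
For independent $\mb A_0,\mb B_0$ as in Lemma \ref{L1}, $\Pr(\mb A_0\preceq x\mb B_0)=\mathcal T(\mb C)$. Hence $F=\mathcal T(\Th)$ if $p\geq m$. If $p<m$, then
\begin{equation}\label{mix}
F(x;\eta,\mb s)=\E\,\mathcal T(\mb K^\dagger\Th\mb K),\qquad \mb K=\Sig\mb H(\mb H^\dagger\Sig\mb H)^{-1},
\end{equation}
where $\mb H$ is uniform among the $m\times p$ matrices with orthonormal columns.
\end{lem}

\begin{IEEEproof}
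Apply Lemma \ref{L1} with $\mb T=\mb A_0/x$. The factor $\etr(-\mb T)$ has mean $\prod_ju_j^n$ and tilts the law of $\mb T$ to $\mathcal{CW}_d(n,\mb C(x\mb I+\mb C)^{-1})$. This gives (\ref{T}).

For $p<m$, write $\mb A=\Sig^{1/2}\mb{XX}^\dagger\Sig^{1/2}$ and $\mb B=\mb{YY}^\dagger$, where the columns of $\mb X$ have covariance $\Th$. By polar decomposition, $\mb Y=\Sig^{1/2}\mb H\mb B_0^{1/2}$ with $\mb B_0\sim\mathcal{CW}_p(m,\mb I_p)$ independent of $\mb H$. Then
$\lambda_{\max}=\|\mb Y^+\Sig^{1/2}\mb X\|^2=\|\mb B_0^{-1/2}\mb K^\dagger\mb X\|^2$,
and conditioning on $\mb H$ gives (\ref{mix}).
\end{IEEEproof}

Let $p<m$. Since $\mb H^\dagger\mb K=\mb I_p$, we have $\mb K=\mb H+\mb J$ with $\mb H^\dagger\mb J=\mb 0$. Therefore $\mb K^\dagger\mb K=\mb I_p+\mb J^\dagger\mb J$ has eigenvalues
\[
1+z_1,\ldots,1+z_q,1,\ldots,1.
\]
The $z_j$ are the squared tangents of the $q$ largest principal angles between $\ran\mb H$ and $\ran\Sig\mb H$. They are the spurious spikes, and they are bounded for each $\Sig$.

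To describe their law, let $\Om=\Sig^{-1}$ if $2p<m$ and $\Om=\Sig$ otherwise. The noise covariance enters only through the scalar function
\[
\Phi(t)=\frac1{2\pi\ii}\oint\frac{\zeta^t\,\dd\zeta}{\det(\zeta\mb I_m-\Om)}
=\sum_{l=1}^m\frac{\omega_l^t}{\prod_{l'\neq l}(\omega_l-\omega_{l'})}.
\]
The contour encloses the eigenvalues $\omega_l$ of $\Om$ within the right half plane, and the sum applies when they are distinct. For $\mb w\in\mathbb C^q$, put $e_{2j-1}=q-\frac12-w_j$ and $e_{2j}=q-\frac12+w_j$, and define
\begin{align}
\chi(\mb w)&=\det(\Om)^{2q}\det[\Phi(e_j-i)]_{i,j=1}^{2q},\label{chi}\\
\mathcal X(\mb w)&=\prod_{i=1}^q\frac{(m-i)!}{2w_i\;i!}\cdot\frac{\chi(\mb w)}{\prod_{i<j}x(w_i^2-w_j^2)},\nonumber\\
\Lambda_N(w)&=\frac{x^N\,\Gamma(N+\frac12\pm w)}{\Gamma(N-q+1)\Gamma(N+m-q+1)}\,
\hyp\!\left(N+\tfrac12-w,N+\tfrac12+w;N+m-q+1;-x\right).\nonumber
\end{align}
The singularities of $\mathcal X$ are removable. For integers $1\leq N<q$, $\Lambda_N$ is understood as a limit in $N$. All integrals are taken with respect to the measure
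\[
\int f\,\dd\varpi=\sum_{j=1}^q(2j-1)f\!\left(j-\tfrac12\right)+\int_0^\infty f(\ii\mu)\,2\mu\tanh(\pi\mu)\,\dd\mu
\]
or its $q$-fold product $\varpi^q$.

\begin{thm}\label{angles}
Let $p<m$ and $u_j=x/(1+x+z_j)$. For every positive definite $\Sig$ and all positive integers $N_1,\ldots,N_q$,
\begin{equation}\label{mom}
\E\,\frac{\det[u_j^{N_i}]_{i,j=1}^q}{\Delta(\mb u)}=\int\det[\Lambda_{N_i}(w_j)]_{i,j=1}^q\,\mathcal X(\mb w)\,\dd\varpi^q(\mb w),
\end{equation}
and the integral converges absolutely.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

The functions averaged in (\ref{mom}) span all symmetric polynomials divisible by $u_1\cdots u_q$. The theorem therefore determines the joint law of the unordered angles. To state the main result, let
\[
\Psi^{(r)}_{N,j}=\sum_{l=0}^{d-r}\binom{d-r}{l}\binom{N}{r+j+l-1}\frac1{(1+x)^l}.
\]

\begin{thm}\label{main}
Let $m,n,p\geq1$, $\eta\geq0$ and $x>0$.

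(a) If $p<m$, then for every positive definite $\Sig$,
\begin{equation}\label{cdf}
\bar F(x;\eta)=y^{n(p-q)}\sum_{k=0}^\infty\mathcal C_k\int
\det\left[\Lambda_{N_i}(w_1)\cdots\Lambda_{N_i}(w_q)\;\;\Psi^{(q)}_{N_i,1}\cdots\Psi^{(q)}_{N_i,\alpha}\right]_{i=1}^{\alpha+q}
\mathcal X(\mb w)\,\dd\varpi^q(\mb w).
\end{equation}
In the $k$th term, $N_i=n+i-1$ for $i<\alpha+q$ and $N_{\alpha+q}=n+\alpha+q-1+k$. The weights are $\mathcal C_k=\sum_{l\geq0}h_l\gamma_{k+l}$, where
\[
\sum_{l\geq0}h_lt^l=\frac1{(1-yt)^{p-q}(1-t)^\alpha},\qquad
\gamma_k=\frac{(n+\alpha)_k\,c_\eta^k}{(1+\eta)^n(m)_k}\,\hyp(-\alpha,n+m+\alpha+k;m+k;c_\eta).
\]
The $k$th term of (\ref{cdf}) is bounded by $c_\eta^k$ times a polynomial in $k$. For $\eta=0$, only the term $k=0$ remains, with $\mathcal C_0=1$.

(b) If $p\geq m$ or $\Sig\propto\mb I_m$, then for every $\mb s$,
\begin{equation}\label{white}
F(x;\eta,\mb s)=y^{nd}\det\left[y^i\,\hyp\!\left(n+i,d;m;-\frac{\eta}{1+x}\right)\quad\Psi^{(1)}_{n+i,j}\right]_{\substack{i=0,\ldots,\alpha\\ j=1,\ldots,\alpha}}.
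\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

For $p\geq m$, the hypergeometric entry in (\ref{white}) equals $(1+\eta/(1+x))^{-n-i}$. This is a shorter form of the known c.d.f.s of \cite{Cham,DAES}; the extension beyond those papers is the case $p<m$. The first new configuration is particularly simple.

\begin{cor}
Let $p=m-1$, and write $\Psi_N=\Psi^{(1)}_{N,1}$. For every positive definite $\Sig$,
\[
\bar F(x;\eta)=y^{n(m-2)}\sum_{k\geq0}\mathcal C_k\left(\Psi_{n+k+1}\mathcal M_n-\Psi_n\mathcal M_{n+k+1}\right),
\]
where
\[
\mathcal M_N=(m-1)!\left[\Lambda_N(\tfrac12)-\ii\int_0^\infty\Lambda_N(\ii\mu)\,\chi(\ii\mu)\tanh(\pi\mu)\,\dd\mu\right].
\]
\end{cor}
\begin{IEEEproof}
Take $\alpha=q=1$ in (\ref{cdf}). Since $\Phi(0)=0$ and $\Phi(-1)=\pm1/\det\Om$, we have $\chi(\frac12)=1$.
\end{IEEEproof}

The next theorem shows that (\ref{cdf}) also describes fixed directions that are not concentrated on a few noise eigenvectors, however ill conditioned $\Sig$ may be.

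\begin{thm}\label{direction}
Fix $n,\alpha\geq1$ and $\epsilon>0$, and let $p=m-\alpha$. There is $\delta=\delta(n,\alpha,\epsilon)>0$ such that
\[
|F(x;\eta,\mb s)-\bar F(x;\eta)|\leq\epsilon
\]
for all $m,\Sig,\eta,x$, whenever all coordinates of $\mb s$ in some orthonormal eigenbasis of $\Sig$ have modulus at most $\delta$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

\section{ROC of the Largest Generalized Eigenvalue}

With $x=(n/p)\lambda_{\rm th}$, the false alarm and detection probabilities are
\[
P_F=1-\bar F(x;0),\qquad P_D=1-F(x;\eta,\mb s).
\]
Theorem \ref{main} gives $P_F$ and the direction-averaged $P_D$ in every configuration. For $p<m$, the value of $P_F$ depends on $\Sig$, which the detector does not know. It is therefore useful to know when this dependence vanishes for large arrays. For $\xi>0$ and $c\geq0$, let
\[
F_\alpha^{\rm asy}(\xi;c)=e^{-n/\xi}\det\left[\left(1+\frac c\xi\right)^{-n-i}\quad\sum_{l\geq0}\binom{n+i}{j+l}\frac{1}{l!\,\xi^l}\right]_{\substack{i=0,\ldots,\alpha\\ j=1,\ldots,\alpha}}.
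\]

\begin{cor}\label{roc}
Fix $n$ and $p-m$, and let $m\to\infty$ with $\eta/m\to c\in[0,\infty)$. If $p<m$, assume that
\begin{equation}\label{cond}
\|\Sig^{-1}\|/\tr\Sig^{-1}\to0.
\end{equation}
Then $F(m\xi;\eta,\mb s)\to F^{\rm asy}_\alpha(\xi;c)$ for every sequence of directions, and the ROC converges to the curve
\[
P_F=1-F_\alpha^{\rm asy}(\xi;0),\qquad P_D=1-F^{\rm asy}_\alpha(\xi;c),\qquad\xi>0.
\]
Conversely, if $p<m$ and $\bar F(m\xi;0)\to F_\alpha^{\rm asy}(\xi;0)$ for one $\xi>0$, then (\ref{cond}) holds.
\end{cor}
\begin{IEEEproof}
See Appendix \ref{appD}.
\end{IEEEproof}

For $\alpha=0$, eliminating $\xi$ recovers the profile $P_D=1-(1-P_F)[1-\frac cn\ln(1-P_F)]^{-n}$ of \cite{DAES}. In general, the limit involves $p-m$ only through its absolute value. Thus, under (\ref{cond}), a detector with $m-\alpha$ training samples has the same limiting ROC as one with $m+\alpha$. Condition (\ref{cond}) holds, for instance, whenever the condition number of $\Sig$ is $o(m)$.

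\section{Conclusion}

We have extended the exact analysis of the largest root test to fewer noise-only samples than sensors. The formulas cover every positive definite noise covariance, under the null and under a spike with a uniformly distributed whitened direction. In white noise they cover every direction. The determinant sizes and the number of integrations are bounded in terms of $|p-m|$, and the limiting ROC is symmetric about $p=m$ under (\ref{cond}). A comparable closed form for (\ref{mix}) with a fixed direction in colored noise remains open, as does the real valued case.

\appendices

\section{Proof of the Law of the Spurious Spikes}\label{appA}

We first average determinants of Jacobi functions of $\mb z$, and then expand the powers of $u_j$ in these functions. Continuation in the parameters by Carlson's theorem is a familiar device for spherical functions \cite{RV}, and the link between Jacobi functions and beta integrals such as Lemma \ref{L3} is classical \cite{Koorn}. Set $\nu=m-2q$, $b=\frac12-q$, $\beta=m-q+\frac12$, and
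\[
\varphi_w(z)=\hyp(b-w,b+w;\nu+1;-z),\qquad
Q(w)=\frac{\Gamma(\beta\pm w)}{\Gamma(1-b\pm w)}=\prod_{l=q}^{m-q-1}\left[(l+\tfrac12)^2-w^2\right].
\]

\emph{Growth bounds.} Let $M$ be a positive integer, and let $\zeta$ be a coordinate of a uniform unit vector in $\mathbb C^M$, so that $\E|\zeta|^{2j}=j!/(M)_j$. For real $a$ and $r^2=z/(1+z)$, Pfaff's transformation and the binomial series give
\[
\hyp(a-w,a+w;M;-z)=(1+z)^{-a-w}\,\E\left[(1-r\zeta)^{-a-w}(1-r\bar\zeta)^{a-M-w}\right].
\]
For $z\geq0$, the variable $w$ enters only through $[(1+z)|1-r\zeta|^2]^{-w}$. This has two consequences on any compact interval of $z\geq0$.
\begin{itemize}
\item[(G1)] The function and each of its $z$-derivatives are bounded by a polynomial in $|w|$ times $e^{L|\Re w|}$, for some $L$. Indeed, each derivative is a polynomial in $w$ times a function of the same type.
\item[(G2)] For $w=\ii\mu$ and any $\epsilon>0$, the function is $O(e^{\epsilon|\mu|})$ uniformly in a small complex neighborhood of the interval.
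\end{itemize}
By divided differences, a bound of type (G1) holds in each $w_i$ for $\det[\varphi_{w_i}(z_j)]/\Delta(\mb z)$.

\emph{Change of measure.} Orthogonal complementation preserves nonzero principal angles, and $(\Sig\mathcal E)^\perp=\Sig^{-1}\mathcal E^\perp$ for any subspace $\mathcal E$. Hence, in both cases of the definition of $\Om$, the $z_j$ are the squared tangents of the angles between $\mathcal E$ and $\Om^{-1}\mathcal E$, with $\mathcal E$ uniform of dimension $q$.

Let $\mb V$ be an orthonormal basis of $\Om^{-1/2}\mathcal E$. The two subspaces are spanned by $\Om^{1/2}\mb V$ and $\Om^{-1/2}\mb V$. Thus the $1+z_j$ are the eigenvalues of $(\mb V^\dagger\Om\mb V)(\mb V^\dagger\Om^{-1}\mb V)$. Moreover, $\ran\mb V$ is spanned by $q$ independent $\mathcal{CN}_m(\mb 0,\Om^{-1})$ vectors. Integrating out their radial part shows that its density relative to the uniform law is
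\begin{equation}\label{dens}
\det(\Om)^q\det(\mb V^\dagger\Om\mb V)^{-m}.
\end{equation}

\emph{The character identity.} For $\mb f\in\mathbb C^m$, let
\[
\Xi(\mb f)=\prod_{i=0}^{m-1}i!\cdot\frac{\det[\omega_i^{f_j}]_{i,j=1}^m}{\Delta(\boldsymbol\omega)\Delta(\mb f)}.
\]
By the Harish-Chandra--Itzykson--Zuber formula, $\Xi(\mb f)$ is a constant multiple of the Haar average of $\etr(\mathrm{diag}(\mb f)\mb U(\ln\Om)\mb U^\dagger)$. It is therefore symmetric, entire, and $O(\exp(L\sum_j|\Re f_j|))$ for some $L$.

Average Lemma \ref{L2} over the unitary conjugates of $\mb g$. By Schur's lemma, the left side becomes the character of $\varrho$ divided by its dimension. Both sides are polynomials in the entries of $\mb g$ and $\mb g^{-1}$, so the identity extends to $\mb g=\Om$. Weyl's formulas then give
\begin{multline}\label{char}
\E_0\left[\det(\mb V^\dagger\Om\mb V)^\ell\,\frac{\det[\hyp(-k_i,k_i+\nu+\ell+1;\nu+1;-z_j)]}{\Delta(\mb z)}\right]\\
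=\frac{\Delta(w_1^2,\ldots,w_q^2)}{\prod_{i=0}^{q-1}i!\,(\nu+1)_i}\,\Xi(\mb f).
\end{multline}
Here $\E_0$ refers to uniform $\mb V$, $w_i=k_i+(\nu+\ell+1)/2$, and $\mb f$ consists of the $2q$ numbers $(m+\ell-1)/2\mp w_i$ together with $q,\ldots,m-q-1$. The prefactor on the right is the value at $\mb z=\mb 0$ of the quotient on the left. To see this, note that the coefficient of $z^l$ in the $i$th row is a monic polynomial of degree $l$ in $w_i^2$, divided by $l!(\nu+1)_l$. By antisymmetry, (\ref{char}) holds for all nonnegative integers $\ell,k_1,\ldots,k_q$.

By Carlson's theorem, an entire function of exponential type vanishes identically if it is polynomially bounded on the imaginary axis and vanishes at $0,1,2,\ldots$. For fixed integers $k_i$, the hypergeometric functions in (\ref{char}) are polynomials in $\ell$, and $\det(\mb V^\dagger\Om\mb V)$ lies in a compact subset of $(0,\infty)$. Hence (\ref{char}) holds for all complex $\ell$. Set $\ell=-m$, so that the rows become $\varphi_{w_i}$. By (G1), Carlson's theorem applies to each $k_i$ in turn, and the identity holds for all $\mb w\in\mathbb C^q$.

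Now multiply by $\det(\Om)^q$. By (\ref{dens}), the left side becomes an expectation under the true law of $\mb z$. On the right, the exponents become $\mb e=(e_1,\ldots,e_{2q},2q,\ldots,m-1)$, for which
\[
\Delta(\mb e)=\Delta(w_1^2,\ldots,w_q^2)^2\prod_{j=1}^q2w_jQ(w_j)\prod_{i=0}^{\nu-1}i!.
\]

We also have $\det[\omega_l^{e_j}]/\Delta(\boldsymbol\omega)=\chi(\mb w)$. To verify this for distinct $\omega_l$, multiply $[\omega_l^{e_j}]$ on the left by $[\omega_l^{-i}/\prod_{l'\neq l}(\omega_l-\omega_{l'})]_{i,l=1}^m$, whose determinant is $\det(\Om)^{-m}/\Delta(\boldsymbol\omega)$. The product is $[\Phi(e_j-i)]_{i,j=1}^m$. Since $\Phi(0)=\cdots=\Phi(m-2)=0$ and $\Phi(-1)=(-1)^{m-1}/\det\Om$, it is block triangular, and its last $\nu\times\nu$ block has determinant $\det(\Om)^{-\nu}$. This gives (\ref{chi}), and repeated eigenvalues follow by continuity. Consequently,
\begin{equation}\label{avg}
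\E\,\frac{\det[\varphi_{w_i}(z_j)]}{\Delta(\mb z)}
=\prod_{i=1}^q\frac{\nu!\,(m-i)!}{(i-1)!\;2w_iQ(w_i)}\cdot\frac{\chi(\mb w)}{\Delta(w_1^2,\ldots,w_q^2)}.
\end{equation}

\emph{Expansion of the powers.} The reflection formula gives
\[
\frac{\Gamma(b\pm\ii\mu)\Gamma(1-b\pm\ii\mu)}{2\pi\,\Gamma(\pm2\ii\mu)}=2\mu\tanh(\pi\mu).
\]
Therefore Lemma \ref{L3}, with $b+i$ in place of $b$ for an integer $i\geq0$, reads
\begin{equation}\label{beta}
\int\frac{\Gamma(a\pm w)}{\Gamma(a+b)}\,(b\pm w)_i\,Q(w)\,\dd\varpi(w)=(a+b)_i\,\Gamma(a+\beta)\,(\nu+i)!
\end{equation}
for $a>q$. At the atom $w=j-\frac12$, the ratio $\Gamma(a-w)/\Gamma(a+b)$ is the polynomial $(a+b)_{q-j}$. Both sides of (\ref{beta}) are thus analytic in $\Re a>0$, and the identity persists there.

We claim that, for integers $N\geq1$ and $z\geq0$,
\begin{equation}\label{kernel}
x^N(1+x+z)^{q-1-N}=\frac1{\nu!}\int\varphi_w(z)\Lambda_N(w)Q(w)\,\dd\varpi(w).
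\end{equation}
Divide by $x^N$ and put $a=N+\frac12$. The factor $\Gamma(a\pm\ii\mu)$ is bounded by a polynomial times $e^{-\pi\mu}$. By (G2), the right side is analytic in $(x,z)$ near $[0,\infty)^2$ and may be differentiated under the integral. By (\ref{beta}) with $a+j$ in place of $a$, its coefficient of $(-z)^i(-x)^j/(i!\,j!)$ at the origin is $(a+b)_{i+j}$. This is also the coefficient in $(1+x+z)^{-a-b}$, which proves (\ref{kernel}).

Finally, $\Delta(\mb u)=(-x)^{q(q-1)/2}\Delta(\mb z)\prod_j(1+x+z_j)^{1-q}$. Applying (\ref{kernel}) to each row gives
\[
\frac{\det[u_j^{N_i}]}{\Delta(\mb u)}=(-x)^{-q(q-1)/2}\int\prod_{i=1}^q\frac{\Lambda_{N_i}(w_i)Q(w_i)}{\nu!}\cdot\frac{\det[\varphi_{w_i}(z_j)]}{\Delta(\mb z)}\,\dd\varpi^q(\mb w).
\]
By (G1), the integrand decays exponentially, uniformly over the bounded range of $\mb z$. We may therefore take expectations inside and use (\ref{avg}). Since (\ref{avg}) is antisymmetric in $\mb w$, the product $\prod_i\Lambda_{N_i}(w_i)$ can be replaced by $\det[\Lambda_{N_i}(w_j)]/q!$. The result is (\ref{mom}).

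\section{Proof of the C.D.F. of the Maximum Eigenvalue}\label{appB}

\emph{A determinant for $\mathcal T$.} For $M$ variables and $M+\alpha$ functions, define
\[
\mathcal G[f_0,\ldots,f_{M+\alpha-1}]=\frac1{\Delta(\mb u)}\det\left[f_i(u_1)\cdots f_i(u_M)\;\;\frac{f_i^{(M)}(1)}{M!}\cdots\frac{f_i^{(M+\alpha-1)}(1)}{(M+\alpha-1)!}\right]_{i=0}^{M+\alpha-1}.
\]
Write $\mathcal G\langle f\rangle=\mathcal G[u^n,u^{n+1},\ldots,u^{n+M+\alpha-2},f]$. For an $M\times M$ matrix $\mb C$, we claim that
\begin{equation}\label{TG}
\mathcal T(\mb C)=\mathcal G\langle u^{n+M+\alpha-1}\rangle.
\end{equation}
Row operations replace $u^{n+i}$ by $u^n(u-1)^i$. Expand along the first $M$ columns, indexing the chosen rows as $\kappa_i+M-i$ with $\kappa_1\leq\alpha$. The signed minor is $\Delta(\mb u)\prod_ju_j^n\,S_\kappa(1-u_1,\ldots,1-u_M)$. The complementary rows are $M-1+i-\kappa_i'$, and their minor is $\det[\binom n{\kappa'_i-i+j}]_{i,j=1}^\alpha=S_\kappa(\mb I_n)$ \cite[I.(1.7), I.(3.5)]{Mac}. Summing over $\kappa$ gives (\ref{T}), proving (\ref{TG}).

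\emph{Reducing its size.} Let $1\leq r\leq d\leq M$. Suppose that, apart from $u_1,\ldots,u_r$, there are $d-r$ variables equal to $y$ and $M-d$ equal to $1$. Put $R(u)=(u-y)^{d-r}(u-1)^{M-d}$ and expand $u^{M-r}/R(u)=\sum_lh_lu^{-l}$ at infinity. Then
\[
u^{M+\alpha-1+k}-R(u)\sum_{l=0}^kh_lu^{r+\alpha-1+k-l}
\]
is a polynomial of degree at most $M+\alpha-2$. Unitriangular row operations therefore turn the rows of $\mathcal G\langle u^{n+M+\alpha-1+k}\rangle$ into
\[
u^{n+i}\ \ (0\leq i<M-r),\qquad R(u)u^{n+i}\ \ (0\leq i\leq r+\alpha-2),\qquad R(u)\sum_{l=0}^kh_lu^{n+r+\alpha-1+k-l}.
\]
Place the roots of $R$ first among the variables, treating them as distinct and then passing to the limit. The matrix is block triangular. The Vandermonde determinant of the roots and the factors $R(u_1),\ldots,R(u_r)$ cancel against $\Delta(\mb u)$. The coefficient of $(u-1)^{M+j-1}$ in $R(u)u^N$ is $\Psi^{(r)}_{N,j}$. Hence
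\begin{equation}\label{red}
\mathcal G\langle u^{n+M+\alpha-1+k}\rangle=y^{n(d-r)}\sum_{l=0}^kh_lD_{k-l},\qquad
D_k=\frac{\det\big[u_1^{N_i}\cdots u_r^{N_i}\;\;\Psi^{(r)}_{N_i,1}\cdots\Psi^{(r)}_{N_i,\alpha}\big]_{i=1}^{\alpha+r}}{\Delta(u_1,\ldots,u_r)},
\end{equation}
where $N_i=n+i-1$, except that $N_{\alpha+r}=n+\alpha+r-1+k$.

\emph{Proof of (b).} If $p<m$ and the noise is white, then $\mb K=\mb H$. The only eigenvalue of $\mb K^\dagger\Th\mb K$ that can differ from one is $1+\eta t$, where $t=\|\mb H^\dagger\mb s\|^2\sim\mathrm{Beta}(p,m-p)$. If $p\geq m$, the same description applies to $\Th$ with $t=1$. Use (\ref{red}) with $M=d$, $r=1$, $k=0$ and $u_1=y/(1+\eta t/(1+x))$. In both cases, $\E u_1^N=y^N\hyp(N,d;m;-\eta/(1+x))$, by Euler's integral or the binomial series. This gives (\ref{white}).

\emph{Averaging over the direction.} Take $M=m$. For a symmetric function $f$ of the eigenvalues, let $\mathcal Af(\mb C)=\E_{\mb s}f(\mb C^{1/2}\Th\mb C^{1/2})$. We show that
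\begin{equation}\label{AT}
\mathcal A\mathcal T=\sum_{k\geq0}\gamma_k\,\mathcal G\langle u^{n+m+\alpha-1+k}\rangle.
\end{equation}
By scaling, assume $x=1$, so that $u=1/(1+\tau)$. Let $\mathcal T_0=\prod_ju_j^n$. The matrix determinant lemma and the Dirichlet moments $\E(\sum_ju_j|s_j|^2)^k=k!\,S_{(k)}(\mb u)/(m)_k$ give
\[
\mathcal A\mathcal T_0=\frac{\mathcal T_0}{(1+\eta)^n}\,\E\Big(1-c_\eta\sum_ju_j|s_j|^2\Big)^{-n}
=\frac{\det[u_j^n\;\cdots\;u_j^{n+m-2}\;\;g(u_j)]_{j=1}^m}{\Delta(\mb u)},
\]
where
\[
g(u)=\frac1{(1+\eta)^n}\sum_{k\geq0}\frac{(n)_k}{(m)_k}c_\eta^k\,u^{n+m-1+k}.
\]

Let $P(t)=\prod_{l=0}^{\alpha-1}(t-m-l)$, and define the differential operators
\[
\mathcal P=u^{m-1}P(\tau\partial_\tau)\,u^{1-m},\qquad
\mathcal D=\Delta(\boldsymbol\tau)^{-1}\prod_{j=1}^mP(\tau_j\partial_{\tau_j})\,\Delta(\boldsymbol\tau).
\]
They have the following properties.
\begin{itemize}
\item[(i)] Since $\Delta(\mb u)=\pm\Delta(\boldsymbol\tau)\prod_ju_j^{m-1}$, the operator $\mathcal D$ maps $\det[f_i(u_j)]/\Delta(\mb u)$ to $\det[\mathcal Pf_i(u_j)]/\Delta(\mb u)$.
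\item[(ii)] Each $S_\kappa(\boldsymbol\tau)$ is an eigenfunction of $\mathcal D$ by the bialternant formula, and of $\mathcal A$ by Lemma \ref{L1}. Hence these operators commute on symmetric functions analytic near $\boldsymbol\tau=\mb 0$.
\item[(iii)] The operator $P(\tau\partial_\tau)$ annihilates $\tau^m,\ldots,\tau^{m+\alpha-1}$. Hence, for $f$ analytic at $1$, $\mathcal Pf$ is a polynomial in $u$ of degree below $m$ plus $O((u-1)^{m+\alpha})$. Such a row vanishes in the last $\alpha$ columns of $\mathcal G$.
\item[(iv)] From $\tau\partial_\tau u^l=l(u^{l+1}-u^l)$ and induction on $\alpha$,
\[
\mathcal Pu^N=\sum_{l=0}^\alpha(-1)^{\alpha-l}\binom\alpha l(N-m+1)_l\,(N+l+1)_{\alpha-l}\,u^{N+l}.
\]
\end{itemize}
In $\mathcal G\langle\mathcal Pg\rangle$, replace the first $m-1$ rows by their images under $\mathcal P$. By (iv), this is a triangular row operation with nonzero diagonal. By (iii), the determinant now factors, and (i) gives
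\[
\mathcal G\langle\mathcal Pg\rangle=K_0\,\mathcal{DAT}_0,
\]
with $K_0$ independent of $\eta$ and $\mb C$. At $\eta=0$, (iv) and (\ref{TG}) reduce this to $(n)_\alpha\mathcal T=K_0\mathcal{DT}_0$. By (ii), $\mathcal G\langle\mathcal Pg\rangle=(n)_\alpha\mathcal{AT}$ near $\boldsymbol\tau=\mb 0$, and hence on $[0,\infty)^m$ by analyticity.

The powers of $u$ below $n+m+\alpha-1$ in $\mathcal Pg$ duplicate other rows and contribute nothing. By (iv), the coefficient of $u^{n+m+\alpha-1+k}$ in $\mathcal Pg$ is
\[
\frac{(n)_{\alpha+k}\,c_\eta^k}{(1+\eta)^n(m)_k}\sum_{i=0}^\alpha\binom\alpha i\frac{(n+m+\alpha+k)_i}{(m+k)_i}(-c_\eta)^i=(n)_\alpha\gamma_k .
\]
This proves (\ref{AT}).

\emph{Proof of (a).} Let $\mb C=\mb{KK}^\dagger$. The matrices $\mb K^\dagger\Th\mb K$ and $\mb C^{1/2}\Th\mb C^{1/2}$ have the same nonzero eigenvalues, so $\bar F=\E\,\mathcal{AT}(\mb C)$. The eigenvalues of $\mb C$ are $1+z_1,\ldots,1+z_q$, together with $p-q$ ones and $\alpha$ zeros. Thus (\ref{AT}) and (\ref{red}), with $r=q$, give
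\[
\bar F(x;\eta)=y^{n(p-q)}\sum_{k\geq0}\mathcal C_k\,\E D_k .
\]
Both $h_k$ and $D_k$ grow at most polynomially in $k$, the latter uniformly on $[0,1]^q$ by divided differences. Also, $|\gamma_k|$ is at most $c_\eta^k$ times a polynomial in $k$. This justifies the rearrangement and gives the stated rate of convergence. Finally, expand $D_k$ along its first $q$ columns, apply Theorem \ref{angles} to each minor, and recombine to obtain (\ref{cdf}).

\section{Proof of Theorem \ref{direction}}\label{appC}

Take $\Sig$ diagonal. It suffices to show that $F-\bar F\to0$ along any sequence of parameters with $\max_i|s_i|\to0$. Along such a sequence $m\to\infty$, so eventually $q=\alpha<p$. Diagonal unitary matrices commute with $\Sig$. We may therefore give the coordinates of $\mb s$ independent uniform phases without changing $F$.

Realize $(\ran\mb H)^\perp$ as the column space of an $m\times\alpha$ standard complex Gaussian matrix $\mb G$. Write the singular value decomposition $\mb J=\sum_{j=1}^\alpha\sqrt{z_j}\,\mb g_j\mb a_j^\dagger$, where the $\mb g_j$ form an orthonormal basis of $\ran\mb G$. Apart from $p-\alpha-1$ ones, the eigenvalues of $\mb K^\dagger\Th\mb K$ are those of $\mb D+\eta\mb{vv}^\dagger$. Here $\mb D=\mathrm{diag}(1,1+z_1,\ldots,1+z_\alpha)$ and
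\[
v_0=\Big(1-\sum_j|(\mb{Ha}_j)^\dagger\mb s|^2-\sum_j|\mb g_j^\dagger\mb s|^2\Big)^{1/2},\qquad
v_j=(\mb{Ha}_j)^\dagger\mb s+\sqrt{z_j/m}\;\zeta_j,
\]
with $\zeta_j=\sqrt m\,\mb g_j^\dagger\mb s$.

A unit vector $\mb a$ independent of the phases satisfies $\E|\mb a^\dagger\mb s|^2\leq\max_i|s_i|^2$. Hence $v_0\to1$ and $(\mb{Ha}_j)^\dagger\mb s\to0$ in probability. Given $(\mb G,\mb H)$, the vector $\mb G^\dagger\mb s$ is a sum of independent circular terms. If $\mb G_i$ is the $i$th row of $\mb G$, then
\[
\sum_i|s_i|^2\mb G_i^\dagger\mb G_i\to\mb I_\alpha,\qquad\sum_i|s_i|^3\|\mb G_i\|^3\to0,\qquad\mb G^\dagger\mb G/m\to\mb I_\alpha
\]
in probability. By Lyapunov's theorem and unitary invariance of the limit, the conditional law of $\boldsymbol\zeta$ converges weakly, in probability, to $\mathcal{CN}_\alpha(\mb 0,\mb I)$.

The same conclusions hold for a uniform direction $\mb s'$, whose associated quantities we mark with primes. We can therefore couple $\mb s$ and $\mb s'$, conditionally on $(\mb G,\mb H)$, so that $\boldsymbol\zeta-\boldsymbol\zeta'\to\mb 0$ in probability. The limit law of $\zeta_j$ has no atom at zero, so $\zeta_j'/\zeta_j\to1$. It follows that
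\[
v_0'=(1+o_P(1))v_0,\qquad v'_j=(\zeta'_j/\zeta_j)\,v_j+o_P(1)\,v_0 .
\]
Thus $\mb v'=\mb{Lv}$, where $\mb L\to\mb I$ in probability and $\mb L$ is supported on its diagonal and first column. Because the first entry of $\mb D$ is its smallest, we also have $\mb D^{-1/2}\mb{LD}^{1/2}\to\mb I$. Consequently, $\mb D+\eta\mb v'\mb v'^\dagger$ lies between $(1\pm o_P(1))\mb L(\mb D+\eta\mb{vv}^\dagger)\mb L^\dagger$. Its ordered eigenvalues are therefore $1+o_P(1)$ times those of $\mb D+\eta\mb{vv}^\dagger$.

Multiplying $\alpha+1$ entries of a diagonal covariance matrix by factors tending to one changes the law of $n$ Gaussian samples by $o(1)$ in total variation. By the first assertion of Lemma \ref{L4}, it changes $\mathcal T$ by $o(1)$, uniformly in $x$. Since $0\leq\mathcal T\leq1$, taking expectations in (\ref{mix}) completes the proof.

\section{Proof of Corollary \ref{roc}}\label{appD}

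Let $x=m\xi$. Suppose first that $\mb C$ is $d\times d$, with one eigenvalue $cm+o(m)$ and all others equal to one. In (\ref{red}) with $r=1$ and $k=0$,
\[
y^{n(d-1)}\to e^{-n/\xi},\qquad u_1\to\frac{\xi}{\xi+c},\qquad\binom{d-1}l\frac1{(1+x)^l}\to\frac1{l!\,\xi^l}.
\]
Hence $\mathcal T(\mb C)\to F_\alpha^{\rm asy}(\xi;c)$, which settles the c.d.f. limit for $p\geq m$. The limit is unchanged if a bounded number of the unit eigenvalues are replaced by numbers of order $o(m)$. Indeed, the sum in (\ref{T}) is a fixed polynomial in finitely many power sums of the $1-u_j$, and neither these nor $\prod_ju_j^n$ change in the limit.

Now let $p<m$, put $\mb P=\Sig^{-1}/\tr\Sig^{-1}$, and take $\mb G$ as in Appendix \ref{appC}. The relations $\ran\mb J\subset\ran\mb G$ and $\mb G^\dagger\mb{PK}=\mb 0$ give
\[
\mb J=-\mb G(\mb G^\dagger\mb{PG})^{-1}\mb G^\dagger\mb{PH}.
\]
Under (\ref{cond}), $\tr\mb P^2\to0$. Therefore $\mb G^\dagger\mb{PG}\to\mb I_\alpha$ and $\|\mb{PG}\|\to0$ in probability. Since $\mb G^\dagger\mb G/m\to\mb I_\alpha$ and $\mb G^\dagger\mb s=O_P(1)$, we obtain $\|\mb J\|^2=o_P(m)$, $\|\mb J^\dagger\mb s\|=o_P(1)$ and $\|\mb H^\dagger\mb s\|\to1$.

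By interlacing, $\mb K^\dagger\Th\mb K$ has largest eigenvalue $cm+o_P(m)$, at most $\alpha$ further non-unit eigenvalues of order $o_P(m)$, and all others equal to one. Bounded convergence in (\ref{mix}) gives the c.d.f. limit. The function $F^{\rm asy}_\alpha(\cdot\,;0)$ is analytic and nondecreasing. By (\ref{T}), it is $e^{-n/\xi}$ times a polynomial in $1/\xi$ with constant term one. It thus increases strictly from $0$ to $1$, so the scaled thresholds and the ROC converge.

For the converse, suppose that $\|\mb P\|\geq\delta>0$ along a subsequence. The number $1+\|\mb J\|^2$ is the squared secant of the largest angle between $\ran\mb G$ and $\ran\mb{PG}$. Projecting $\mb{Pg}$ onto $\ran\mb G$, where $\mb g$ is the first column of $\mb G$, gives
\[
1+\|\mb J\|^2\geq\frac{\lambda_{\min}(\mb G^\dagger\mb G)\,\|\mb{Pg}\|^2}{\|\mb G^\dagger\mb{Pg}\|^2}.
\]
Here $\|\mb G^\dagger\mb{Pg}\|\leq\tr\mb G^\dagger\mb{PG}=O_P(1)$, while $\|\mb{Pg}\|$ is at least $\delta$ times the modulus of a $\mathcal{CN}(0,1)$ variable. Hence there is $\epsilon>0$ with $\Pr(\|\mb J\|^2\geq\epsilon m)\geq\frac12$ for all large $m$ in the subsequence.

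The set $\{\mb X:\mb{XX}^\dagger\preceq x\mb B_0\}$ is convex and symmetric. By Anderson's inequality \cite{And}, $\mathcal T(\mb C)$ is therefore nonincreasing in $\mb C$. Along the subsequence,
\[
\limsup\bar F(m\xi;0)\leq\tfrac12F_\alpha^{\rm asy}(\xi;0)+\tfrac12F_\alpha^{\rm asy}(\xi;\epsilon).
\]
The function $c\mapsto F^{\rm asy}_\alpha(\xi;c)$ is rational and nonincreasing, is positive at zero, and vanishes at infinity. It is thus strictly decreasing. The right side is then smaller than $F^{\rm asy}_\alpha(\xi;0)$, so the null convergence fails at every $\xi$.

\end{document}
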